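# Root-Exponential Convergence of Linear Algorithms for Economic Dispatch under Compression and Unacknowledged Packet Loss

Claude

*Autonomous unpublished manuscript*

***Abstract*—Distributed economic dispatch can converge linearly when messages are compressed with bounded relative error, and also when uncompressed packets are lost. This paper shows that linear algorithms cannot keep linear convergence when both impairments are present. Packets are dropped independently with any fixed positive probability, and the sender is not told. Each agent compresses a bounded number of linear combinations per round. It may use unlimited memory and choose its coefficients from its entire reception history. Against a randomized compressor with any positive relative error bound, every such algorithm has error at least $\exp(-O(\sqrt{K\ln K}))$ after $K$ rounds. Conversely, error $\exp(-\Omega(\sqrt K))$ is attained on every strongly connected network when the quadratic cost coefficients are public and capacity limits are inactive. The optimal exponent is thus determined up to a factor $\sqrt{\ln K}$. Sharp orders or exponents are also obtained for coefficients that ignore past losses, for a one-way link, and for scheduled retransmission.**

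***Index Terms*—Economic dispatch, compressed communication, packet loss, lower bounds, directed networks.**

## I. Introduction

In distributed economic dispatch (ED), the generators of a microgrid find a common incremental cost by exchanging messages with their neighbors. Practical links have limited bandwidth and occasionally lose packets.

Each impairment has been studied on its own. Compressing the difference between a state and its estimate preserves linear convergence in consensus [2] and optimization [3], [4]. Chen, Wang, Peng, and Liu [1] apply this idea to ED over fixed directed graphs. They state linear convergence for every relative compression error below one, and propose time-varying and switching topologies as future work. For lossy links, running sums give exact consensus without acknowledgments [5], and ED is treated in [6]. The method of [7] converges linearly under packet loss, but only to a neighborhood of the solution when persistent additive errors are also present.

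Difference compression requires the sender and the receiver to hold the same estimate, and an unnoticed loss breaks this agreement. Independent link failures are also among the simplest switching topologies. Two questions follow. *1) Can more memory or better gains extend the linear convergence of [1] to unacknowledged losses? 2) If not, what is the best possible rate?*

The closest lower bounds that we know concern other models. Those of [8] restrict algorithms to linear spans and treat the compressor as a black box, but assume reliable links. On Gaussian channels, linear coding achieves no positive rate with noisy feedback [9] and is suboptimal for broadcasting a common message [10], while nonlinear schemes do better [11]. There the noise has a fixed variance. Here it shrinks with the signal, the sender knows it, and the coefficients adapt to the observed losses. To our knowledge, no earlier result excludes linear convergence in this setting.

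The contributions are twofold.

1) No linear algorithm converges linearly against a randomized compressor that meets the relative error bound of [1] at every call (Theorem 2). The obstruction is present on every network, however rare the losses and however fine the compression. A new algorithm matches the bound up to a factor $\sqrt{\ln K}$ in the exponent on strongly connected networks (Theorem 1).

2) If the coefficients do not remember past losses, as in the architecture of [1], the optimal mean-square error on strongly connected networks is $\Theta(1/K)$ (Theorem 3). On a single one-way link, the optimal error is polynomial, and its exponent is found exactly (Theorem 4). Retransmission on a fixed schedule does not restore linear convergence (Corollary 1).

*Notation:* $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_1$ is the $\ell_1$ norm, $\preceq$ is the semidefinite order, and $e_t$ is a coordinate vector. Unspecified positive constants depend only on the parameters $N,m,q,\varphi$ defined below.

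## II. Problem Formulation and Preliminaries

### A. Graph Theory

There are $N\ge2$ agents on a directed graph. In each round, each link drops its packet with probability $q\in(0,1)$, independently over links and rounds. Write $\bar q=1-q$. The *state* of a link is 1 for delivery and 0 for loss. Only its receiver observes it.

*Assumption 1:* The graph is strongly connected.

The common-root condition of [1] implies Assumption 1 for the union of its two graphs. The lower bounds do not need this assumption.

### B. Optimization Problem

The ED problem is

$$\min\sum_{i=1}^N(a_ip_i^2+b_ip_i)\quad\text{s.t.}\quad\sum_ip_i=\sum_ip_i^d,\quad p_i^{\min}\le p_i\le p_i^{\max}.\tag{1}$$

The coefficients $a_i>0$ are public, while $b_i$ and the demand $p_i^d$ are private to agent $i$. We take the limits to be inactive and return to them in Remark 3. Then $p_i^\star=(\lambda^\star-b_i)/(2a_i)$, where

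$$\lambda^\star=\sum_ix_i,\qquad x_i=\frac{p_i^d+b_i/(2a_i)}{\sum_j1/(2a_j)}.\tag{2}$$

All lower bounds use one *test instance*. In it, every $b_i$ is zero, only agent 1 has a demand, and $\lambda^\star=x_1=1$.

### C. Compression Mechanism

Fix $\varphi\in(0,1)$ and put $\Theta=(1+\varphi)/(1-\varphi)$. A compressor is *admissible* if every call returns a codeword

$$C(v)=\xi v,\qquad|\xi-1|\le\varphi.\tag{3}$$

The gain $\xi$ may be random and may depend on the input and the past, but not on current or future link states. Condition (3) is the scalar form of the inequality in [1, Eq. (4)].

The *test compressor* has i.i.d. gains, independent of the links, with

$$\mathbb P(\xi=1-\varphi)=\tfrac{1+\varphi}2,\qquad\mathbb P(\xi=1+\varphi)=\tfrac{1-\varphi}2.$$

Here $\bar\xi:=\mathbb E\xi=\mathbb E\xi^2=1-\varphi^2$, and therefore

$$\operatorname{Var}\xi=\varphi^2\,\mathbb E\xi^2.\tag{4}$$

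*Remark 1:* The lower bounds use only independence and (4). They hold for any bounded, positive, nonconstant i.i.d. gains, with $\varphi$ redefined by (4). An example is the logarithmic quantizer $Q$ used in [1] with a randomly shifted grid, $C(v)=\Theta^{-U}Q(\Theta^Uv)$, where $U$ is uniform on $[0,1]$ and drawn afresh at each call. No lower bound is claimed for a single fixed deterministic quantizer.

### D. Objective

*Definition 1:* In a *linear algorithm*, each agent keeps a list of its private data and all codewords that it has produced or received. In each round it compresses $m$ linear combinations of its list and broadcasts the codewords. After $K$ rounds it outputs a linear combination $\hat\lambda_i$ of its list. The coefficients may depend arbitrarily on the public parameters, the graph, $K$, the round, and the past states of the agent's incoming links.

With inactive limits and zero initial outputs, the algorithm of [1] belongs to this class with $m=2$, under any linear treatment of missing packets. The class excludes acknowledgments, value-dependent coefficients, and digital channel codes.

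For the lower bounds, fix an agent other than agent 1 and call its output $\hat\lambda$. Let $\|\cdot\|_\xi$ be the $L^2$ norm over the gains, with all link states fixed. On the test instance with the test compressor, define

$$\varepsilon=\|\hat\lambda-1\|_\xi.$$

Thus $\varepsilon$ is a function of the link states, and $\mathbb E\varepsilon^2$ is the mean-square error. Our goal is to determine how fast it can decay.

## III. Distributed Algorithm Design and Analysis

### A. Compressed Transfer by Echoes

A *transfer* moves one number across one link. Under Assumption 1, choose a root, an in-tree, and an out-tree. Add the $x_i$ along the in-tree and distribute the result along the out-tree. This takes $2(N-1)$ transfers, performed one after another. All our upper bounds on strongly connected networks use this construction.

Algorithm 1 performs one transfer. Its link lies on a directed cycle of length $\ell\le N$.

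**Algorithm 1: Echo transfer of $z$ with parameter $J$**

► **Initialization:** The sender sets $r=z$, and the receiver sets $\hat z=0$.

► **Loop** ($J$ stages):

1. The sender transmits $c=C(r)$ and sets $w=c$. The receiver records the link state $\tau$ and sets $\hat z\leftarrow\hat z+\tau c$.
2. Repeat $J$ times: send $w$ around the cycle, compressing at each hop and replacing a lost packet by zero. The receiver multiplies by the recorded $\tau$ before forwarding. When $w'$ returns, the sender sets $w\leftarrow w-(1+\varphi)^{-\ell}w'$.
3. The sender sets $r\leftarrow r-c+w$.

► **Output:** $\hat z$.

*Remark 2:* Step 2 computes $c-w\approx\tau c$ at the sender, although the sender's coefficients cannot depend on $\tau$. It is a linear substitute for an acknowledgment, and it needs order $J$ rounds for order $J$ digits. With true acknowledgments, Step 2 could be omitted and convergence would be linear.

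### B. Supporting Lemmas

Consider any linear algorithm on the test instance with the test compressor. Number its $T=mNK$ codewords in order of time, and put $c_0=1$. For fixed link states,

$$c_t=\xi_tv_t,\qquad v_t=\sum_{s<t}F_{ts}c_s,\qquad\hat\lambda=\sum_{t\ge1}o_tc_t.$$

Let $\mu_t=\|c_t\|_\xi$. This number depends only on link states from rounds before that of $c_t$. Set $\bar c_0=n_0=1$. For $t\ge1$ with $\mu_t>0$, set

$$\bar c_t=\frac{c_t}{\mu_t},\qquad n_t=\frac{(\xi_t-\bar\xi)v_t}{\varphi\mu_t}.$$

By (4), $n_t$ has unit norm and $\langle\bar c_t,n_t\rangle=\varphi$. It is orthogonal to every function of the earlier gains, so the $n_t$ are orthonormal. We have $n=L\bar c$ for a lower triangular matrix $L$ whose row 0 is $e_0^\top$ and whose other entries are

$$L_{ts}=\frac{(\delta_{ts}-\bar\xi F_{ts})\mu_s}{\varphi\mu_t},\tag{5}$$

where $\delta_{ts}$ is the Kronecker symbol. At indices with $\mu_t=0$, we pad $\bar c$, $n$, and $L$ with zeros.

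*Lemma 1:* For every choice of link states:

a) $\ln\det(I+2L^\top L)\le T\ln(8/\varphi^2)$.

b) For $S\subseteq\{1,\dots,T\}$, the distance from $c_0$ to $\operatorname{span}\{c_t:t\in S\}$ is at least $\varphi^{|S|}$.

*Proof:* Discard the zero codewords. The Gram matrix of $\bar c$ is $\Sigma=(L^\top L)^{-1}$ and has unit diagonal. Hadamard's inequality and $T\ge2$ give

$$\det(I+2L^\top L)=(\det L)^2\det(\Sigma+2I)\le\varphi^{-2T}3^{T+1}\le(8/\varphi^2)^T.$$

Each $\bar c_t$, $t\ge1$, is at distance at least $\varphi$ from the span of its predecessors. Hence the Gram determinant on $S\cup\{0\}$ is at least $\varphi^{2|S|}$, while that on $S$ is at most 1. Their ratio is the squared distance in b). ∎

The next lemma is the main tool. It says that a vector built from a fixed array, under a determinant constraint, cannot be large in many rounds while avoiding all random losses.

*Lemma 2:* Let $s_1,\dots,s_K$ be independent finite-valued variables, where $s_k$ determines whether round $k$ is *silent*. Call a round *risky* if it is silent with probability at least $\beta>0$.

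Let $[Z_{it}]$ be a fixed array with at most $T$ rows and $T$ columns. Column $t$ belongs to a round $k(t)$, nondecreasing in $t$, and has a weight $\mu_t$ determined by $s_1,\dots,s_{k(t)-1}$. Let $T\ge2$, $\Lambda\ge2T$, and $u\ge2\ln\Lambda$.

With probability at least $1-\Lambda^{-2}$, the following holds simultaneously for all real vectors $\rho$ and $h$. If $R=[\rho_iZ_{it}\mu_t]$ satisfies $\ln\det(I+R^\top R)\le\Lambda$, and $\kappa=R^\top h$ vanishes in all silent rounds, then at most $14\Lambda\ln\Lambda/(\beta u)$ risky rounds contain a column with

$$|\kappa_t|>7T^{3/2}e^u\|h\|.$$

*Proof:* See Appendix A. ∎

### C. Convergence Analysis

*Theorem 1:* Under Assumption 1, for every $K$ there is a linear algorithm with $m=1$ such that, for all data in (2), all admissible compressors, and all agents $i$,

$$\mathbb E(\hat\lambda_i-\lambda^\star)^2\le C_1e^{-C_2\sqrt K}\|x\|_1^2.$$

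*Proof:* See Appendix B. ∎

*Theorem 2:* On any graph, every linear algorithm with $K\ge2$ rounds satisfies, on the test instance with the test compressor,

$$\mathbb P\left(\varepsilon\ge e^{-C_3\sqrt{K\ln K}}\right)\ge1-K^{-2}.$$

In particular, $\mathbb E\varepsilon^2\ge\frac34e^{-2C_3\sqrt{K\ln K}}$.

*Proof:* See Appendix C. ∎

Under Assumption 1, the optimal worst-case mean-square error is therefore $\exp(-K^{1/2+o(1)})$. The obstruction does not come from rare loss patterns. By the Borel–Cantelli lemma, almost every sequence of link states obeys the lower bound for all large $K$.

*Remark 3:* Suppose an algorithm is linear except that it projects power outputs onto limits containing zero in their interior. For each $K$, a sufficiently small multiple of the test instance never activates the projection. Theorem 2 then bounds the relative error. This excludes a guarantee of the form $\mathrm{const}\cdot\varrho^K$ times the initial error, with $\varrho<1$.

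Conversely, Theorem 1 extends to active limits when all costs and limits are public. The agents estimate the total demand and clip it to the feasible range. The $p_i^\star$ are nondecreasing functions of that total and add up to it, so each is 1-Lipschitz.

## IV. Analytical Case Studies

### A. Case Study 1: Coefficients That Ignore Past Losses

Call a linear algorithm *jump-linear* if each agent has a state vector $z_{i,k}$, of any finite dimension, with the following structure. Its round-$k$ codewords are $c_t=C(f_t^\top z_{i,k-1})$, and

$$z_{i,k}=M_{i,k}z_{i,k-1}+\sum_tw_{it}c_t.\tag{6}$$

The sum runs over the codewords of round $k$, with $w_{it}=0$ unless agent $i$ produced or received $c_t$. The gains $M_{i,k}$ and $w_{it}$ may depend on $k$ and on the current states of the incoming links. The vectors $f_t$ and the linear initialization and output maps are deterministic. The algorithm of [1] has this form if missing packets are omitted or replaced by stored values.

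*Theorem 3:* On any graph, with the test instance and the test compressor, every jump-linear algorithm has

$$\mathbb E\varepsilon^2\ge\frac1{1+\Gamma},\qquad\Gamma=\frac{2m(N-1)K\,\bar q(1-\varphi^2)}{q\varphi^2}.$$

Under Assumption 1, a jump-linear algorithm attains mean-square error $O(\|x\|_1^2/K)$ for all admissible compressors.

*Proof:* See Appendix D. ∎

Thus no retuning of [1], and no added filter of the form (6), improves on order $1/K$.

### B. Case Study 2: No Return Path

*Theorem 4:* Let $N=2$ and $m=1$, and let the only link go from agent 1 to agent 2. Put

$$\nu=\max\left\{1,\ \frac{\ln\varphi^2}{\ln\bar q}\right\}.$$

On the test instance with the test compressor, every linear algorithm has $\mathbb E\varepsilon^2\ge(K+1)^{-\nu}$. Some linear algorithm gives agent 2 mean-square error at most $K^{-\nu+o(1)}x_1^2$ for all admissible compressors.

*Proof:* See Appendix E. ∎

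Theorems 3 and 4 show that both features of Algorithm 1, the remembered link state and the return path, are needed to go beyond polynomial decay.

### C. Case Study 3: Scheduled Retransmission

Let round $k$ last $r_k\ge1$ slots, fixed in advance. Each packet is resent unchanged in every slot of its round, with independent losses. Let $K'=\sum_kr_k$.

*Corollary 1:* For large $K'$, every schedule and linear algorithm has $\varepsilon\ge e^{-C_4K'/\ln K'}$ with probability at least $1-K'^{-2}$, on the test instance with the test compressor. Under Assumption 1, some schedule and linear algorithm have error at most $e^{-C_5K'/\ln K'}\|x\|_1$ with the same probability, for every admissible compressor.

*Proof:* Apply (11) in Appendix C with $\beta=K'^{-1/2}$ and $\Lambda=mNK'\ln(8/\varphi^2)$. A round that is not risky has $q^{(N-1)r_k}<\beta$, so it uses $\Omega(\ln K')$ slots. Hence $K_0=O(K'/\ln K')$. The other terms in (11) are $O(K'^{3/4}\sqrt{\ln K'})$.

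For the converse, take $r_k=\lceil3\ln K'/\ln(1/q)\rceil$. In each round of a transfer, compress the difference between $z$ and the sum of the earlier codewords. All required packets arrive with probability at least $1-K'^{-2}$. On this event, each transfer contracts its error by $\varphi$ in each of $\Omega(K'/\ln K')$ rounds. ∎

## V. Conclusion

For linear algorithms and randomized compressors satisfying (3), linear convergence does not extend to links with unacknowledged losses. On strongly connected networks, the optimal error is $\exp(-K^{1/2+o(1)})$. We have not closed the factor $\sqrt{\ln K}$ between Theorems 1 and 2. The optimal rate for a particular deterministic quantizer also remains open.

## Appendix A: Proof of Lemma 2

The proof combines the determinant potential of linear bandit analysis [12] with a union bound over short descriptions, as in sample compression [13]. Steps 1–3 are deterministic. Fix $R$ and $h$ satisfying the hypotheses.

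*1) Selecting a few rows.* For a set $\mathcal R$ of rows, let $G=I+R_{\mathcal R}^\top R_{\mathcal R}$. Start with the empty set, and keep adding a row $r^\top$ with $r^\top G^{-1}r>e^u$ until none remains. A selected row has $r^\top G^{-1}r\le1$, so no row is selected twice. Each addition multiplies $\det G$ by more than $e^u$. Hence

$$|\mathcal R|\le D:=\lfloor\Lambda/u\rfloor.$$

At termination, the triangle inequality gives $\kappa^\top G^{-1}\kappa\le\omega^2$, where $\omega=\sqrt Te^{u/2}\|h\|$. With $z=G^{-1}\kappa$ and $y=R_{\mathcal R}z$,

$$\kappa=R_{\mathcal R}^\top y+z,\qquad\|y\|^2+\|z\|^2\le\omega^2.$$

*2) Describing the selected rows.* A selected row $i$ has squared norm above $e^u\ge T$. It therefore has a first column $t_i$ with $|R_{it_i}|\ge1$. Put $j_i=\lfloor\ln|R_{it_i}|\rfloor$. The determinant bound gives $0\le j_i\le\Lambda/2$.

Call the set of triples $(i,t_i,j_i)$ the *label* of $R$. The number of possible labels is at most

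$$\big(1+T^2(1+\Lambda/2)\big)^D\le\Lambda^{3D}.$$

Any label defines a matrix $P$, with one row per triple, by

$$P_{it}=e^{j_i}\frac{Z_{it}\mu_t}{Z_{it_i}\mu_{t_i}}\quad(t\ge t_i),\qquad P_{it}=0\quad(t<t_i).$$

A row with zero denominator is set to zero. For a fixed label, the column $P_t$ is determined by $s_1,\dots,s_{k(t)-1}$.

For the label of $R$, we have $R_{\mathcal R}=\Omega P+E$. Here $\Omega$ is diagonal with $1\le|\Omega_{ii}|<e$, and $|E_{it}|<1$, so $\|E\|\le T$. Setting $y'=\Omega y$ and $z'=z+E^\top y$ gives

$$\kappa=P^\top y'+z',\qquad\|y'\|\le e\omega,\quad\|z'\|\le(T+1)\omega.\tag{7}$$

Moreover, $P^\top P\preceq(\Omega P)^\top\Omega P$ and

$$I+\Omega P(\Omega P)^\top\preceq3T^2(I+R_{\mathcal R}R_{\mathcal R}^\top).$$

Since $3T^2\le\Lambda^2\le e^u$, it follows that

$$\ln\det(I+PP^\top)\le\Lambda+D\ln(3T^2)\le2\Lambda.\tag{8}$$

*3) Predicting the large entries.* For any label, let $V_k=I+\sum P_tP_t^\top$, summed over the columns in silent rounds before $k$. Call round $k$ *exposed* if it has a column with $P_t^\top V_k^{-1}P_t>e^u$. This event is determined by $s_1,\dots,s_{k-1}$. Let $X$ count the exposed risky rounds and $Y$ the exposed silent rounds.

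Now take the label of $R$. An exposed silent round multiplies $\det V_k$ by more than $e^u$, so (8) gives $Y\le2\Lambda/u$.

In silent rounds, $P_t^\top y'=-z'_t$. Hence $y'^\top V_ky'\le\|y'\|^2+\|z'\|^2$. For a column in an unexposed round, Cauchy–Schwarz and (7) give

$$|\kappa_t|\le e^{u/2}\big(\|y'\|+2\|z'\|\big)\le7T^{3/2}e^u\|h\|.$$

It remains to bound $X$.

*4) Union bound.* Fix a label. Given the past, an exposed risky round multiplies the running value of $e^{\beta X/2-Y}$ by a factor with mean at most $e^{\beta/2}(1-\beta(1-1/e))\le1$. Other rounds do not increase it. Thus $\mathbb Ee^{\beta X/2-Y}\le1$.

By Markov's inequality, with probability at least $1-\Lambda^{-2}$, every label satisfies

$$X\le\frac2\beta\big(Y+(3D+2)\ln\Lambda\big).$$

This event does not depend on $\rho$ or $h$. If $D=0$, no round is exposed. Otherwise $\Lambda/u\ge1$, and the label of $R$ has $X\le14\Lambda\ln\Lambda/(\beta u)$. ∎

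## Appendix B: Proof of Theorem 1

Consider stage $s$ of Algorithm 1. Let $\sigma_s$ count its trips around the cycle with no loss, and put $\pi_s=(1-\Theta^{-\ell})^{\sigma_s}$.

If $\tau_s=0$, Step 2 leaves $w=c$. If $\tau_s=1$, a trip with no loss multiplies $w$ by a number in $[0,1-\Theta^{-\ell}]$, and other trips leave it unchanged. In that case Step 2 ends with $w=\pi c$ for some $\pi\in[0,\pi_s]$.

Since $|1-\xi(1-\pi)|\le\pi+(1-\pi)\varphi$, the stage multiplies $|r|$ by at most

$$\alpha_s=1-(1-\varphi)\tau_s(1-\pi_s)\in[0,1].$$

It changes $r+\hat z$ by $\tau_sw$, whose magnitude is at most $2\pi_s|z|$. Therefore

$$|\hat z-z|\le\Delta|z|,\qquad\Delta=\prod_s\alpha_s+2\sum_s\pi_s.$$

The variable $\Delta$ depends only on the link states during this transfer.

Put $\delta=(\bar q/\Theta)^N$ and $\delta'=(1-\varphi)\bar q\delta$. Then $\mathbb E\pi_s\le(1-\delta)^J$ and $\mathbb E\alpha_s\le1-\delta'$. The $\alpha_s$ are independent, and both $\alpha_s$ and $\pi_s$ lie in $[0,1]$. Hence

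$$(\mathbb E\Delta^2)^{1/2}\le\eta:=(2J+1)e^{-\delta'J/2}.$$

In the tree construction, each $x_j$ reaches an output through distinct transfers. The output error is thus at most $\|x\|_1\big(\prod(1+\Delta)-1\big)$, with the product over all transfers. The factors are independent, so the root-mean-square error is at most $\|x\|_1\big((1+\eta)^{2N-2}-1\big)$.

The construction uses at most $2(N-1)J(1+NJ)$ rounds. Take the largest $J$ that fits into $K$ rounds. For small $K$, output zero and enlarge $C_1$. ∎

## Appendix C: Proof of Theorem 2

*1) A vector shared by the two sides.* Divide the agents into side $\mathcal A=\{1\}$ and side $\mathcal B=\{2,\dots,N\}$. Assign each codeword to the side that produces it, and assign $c_0$ to $\mathcal A$. A round is silent for a side if none of its packets reaches the other side.

Expand $c_0-\hat\lambda=\sum_tg_tn_t$, with $g_t=0$ at padded indices. Then $\|g\|=\varepsilon$, and $\varepsilon>0$ by Lemma 1b). With $\bar o_t=o_t\mu_t$ and $\bar o_0=0$, linear independence of the nonzero $\bar c_t$ gives $e_0-\bar o=L^\top g$. Split $g=g^{\mathcal A}+g^{\mathcal B}$ by side and define

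$$\kappa=e_0-L^\top g^{\mathcal A}=\bar o+L^\top g^{\mathcal B}.\tag{9}$$

The first expression gives

$$\Big\|c_0-\sum_t\kappa_t\bar c_t\Big\|_\xi=\|g^{\mathcal A}\|\le\varepsilon.\tag{10}$$

It also shows that $\kappa_t=0$ if $\mathcal A$ never holds $c_t$. The second expression shows the same for $\mathcal B$. Thus $\kappa_0=0$, and $\kappa_t=0$ whenever $c_t$ is produced in a round that is silent for its side.

*2) Applying Lemma 2.* Fix $\Lambda\ge T\ln(8/\varphi^2)$, $u\ge2\ln\Lambda$, and $\beta>0$. Choose a side. Let $s_k$ be the round-$k$ states of the links leaving it, and condition on all other link states.

All coefficients used by this side are now fixed. This is where the absence of acknowledgments is used. Let the columns be the codewords $t\ge1$ of this side.

- For $\mathcal A$, let $R$ be the principal submatrix of $L$ on these indices, and let $h$ consist of the corresponding entries of $-g$.
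- For $\mathcal B$, take the corresponding principal submatrix and append the row $(\bar o_t/\varepsilon)_t$. Let $h$ consist of the corresponding entries of $g$, followed by $\varepsilon$.

By (5), both matrices have the form $[\rho_iZ_{it}\mu_t]$ with $Z$ fixed. By (9), $R^\top h$ is the restriction of $\kappa$ to these columns, and $\|h\|\le\sqrt2\,\varepsilon$.

The appended row is a restriction of $-g^\top L/\varepsilon$, and $L^\top gg^\top L/\varepsilon^2\preceq L^\top L$. In both cases, $R^\top R$ is therefore bounded above by a principal submatrix of $2L^\top L$. Lemma 1a) gives $\ln\det(I+R^\top R)\le\Lambda$.

Let $K_0$ count the rounds that fail to be risky for at least one side, and put

$$S=\{t:|\kappa_t|>10T^{3/2}e^u\varepsilon\}.$$

Applying Lemma 2 to both sides shows that, with probability at least $1-2\Lambda^{-2}$,

$$|S|\le mN\left(K_0+\frac{14\Lambda\ln\Lambda}{\beta u}\right).$$

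*3) Conclusion.* Delete the terms outside $S$ from (10) and apply Lemma 1b):

$$\varphi^{|S|}\le\varepsilon+10T^{5/2}e^u\varepsilon\le\Lambda^3e^u\varepsilon.$$

Set $\chi=mN\ln(1/\varphi)$ and $u=2\ln\Lambda+\sqrt{14\chi\Lambda\ln\Lambda/\beta}$. With probability at least $1-2\Lambda^{-2}$,

$$\ln\frac1\varepsilon\le\chi K_0+5\ln\Lambda+8\sqrt{\frac{\chi\Lambda\ln\Lambda}\beta}.\tag{11}$$

This argument needs the link states to be independent over links and rounds, but not identically distributed. It therefore also covers Section IV-C.

For Theorem 2, take $\beta=q^{N-1}$ and $\Lambda=T\ln(8/\varphi^2)$. Then $K_0=0$ and $2\Lambda^{-2}\le K^{-2}$. ∎

## Appendix D: Proof of Theorem 3

*1) Lower bound.* Stack the states in (6). Then $z_k=\Phi_kz_{k-1}$ with independent random matrices $\Phi_k$, and $\hat\lambda=\gamma_K^\top z_K$ for a fixed vector $\gamma_K$. Define $\gamma_{k-1}=(\mathbb E\Phi_k)^\top\gamma_k$.

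Call $\gamma_{i,k}^\top\mathbb Ez_{i,k}$ the *share* of agent $i$. Expanding $\gamma_k^\top(\mathbb E\Phi_k)\mathbb Ez_{k-1}$ by block rows gives the shares after round $k$. Expanding it by block columns gives the shares before that round. Thus the shares change only through off-diagonal blocks. Specifically, a codeword $c_t$ moves the amount

$$\psi_{it}=\gamma_{i,k}^\top\,\mathbb E[w_{it}]\,\mathbb E[c_t]$$

from its producer to an out-neighbor $i$.

The share of agent 1 starts at $\mathbb E\hat\lambda$ and ends at zero. Hence $|\mathbb E\hat\lambda|\le\sum|\psi_{it}|$, summed over the at most $2m(N-1)K$ pairs on links incident to agent 1.

Let $\tau_{it}$ be the state of the link carrying $c_t$ to $i$. The variables $U_{it}=(\xi_t-\bar\xi)(\tau_{it}-\bar q)$ are centered and pairwise orthogonal, with variance $q\bar q\operatorname{Var}\xi$. Among the terms of $\Phi_k$ containing $\xi_t$, only the one with $w_{it}$ depends on $\tau_{it}$. Since $w_{it}=0$ when $\tau_{it}=0$,

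$$\mathbb E[\hat\lambda U_{it}]=q\operatorname{Var}(\xi)\,\psi_{it}/\bar\xi.$$

Bessel's inequality, (4), and Cauchy–Schwarz yield

$$\operatorname{Var}\hat\lambda\ge\frac{q\varphi^2}{\bar q(1-\varphi^2)}\sum\psi_{it}^2\ge\frac{(\mathbb E\hat\lambda)^2}\Gamma.$$

Finally, $(1-y)^2+y^2/\Gamma\ge1/(1+\Gamma)$ for every real $y$.

*2) Upper bound.* Transfer $z$ by error feedback [14]. Set $r_0=0$ and, for $s=1,\dots,J$,

$$c_s=C(z+r_{s-1}),\qquad r_s=z+r_{s-1}-c_s.$$

By induction, $|r_s|\le\varphi|z|/(1-\varphi)$ and $|c_s|\le\Theta|z|$. The receiver outputs $\hat z=\sum_s\tau_sc_s/(\bar qJ)$, so

$$\hat z-z=-\frac{r_J}J+\frac1{\bar qJ}\sum_s(\tau_s-\bar q)c_s.$$

The summands are martingale differences. Given the history before the transfer, the mean-square error is therefore $O(z^2/J)$. Take $J=\lfloor K/(2N-2)\rfloor$ and apply the $L^2$ triangle inequality along the two trees. ∎

## Appendix E: Proof of Theorem 4

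*1) A backward recursion.* Agent 1 has deterministic coefficients. Averaging over the compression gains of agent 2 cannot increase the error, and puts its output in the span of the delivered codewords. Hence $\varepsilon\ge d$, where $d$ is the distance from $c_0$ to that span.

Keep only the nonzero codewords of agent 1. We may assume that there are $K$ of them, since fewer give a stronger bound. In the orthonormal basis $n_0,\dots,n_K$,

$$\bar c_t=\varphi e_t+\sqrt{1-\varphi^2}\,\bar v_t,$$

where $\bar v_t$ is a fixed unit vector supported on coordinates below $t$. By projection,

$$d^{-2}=\min\{\|\zeta\|^2:\zeta_0=1,\ \zeta\perp\bar c_t\text{ for all delivered }t\}.$$

Given $\zeta_0,\dots,\zeta_t$, minimize $\sum_{s\ge t}\zeta_s^2$ subject to the constraints with index above $t$. The minimum is a quadratic form with matrix $H_t\succeq0$. This matrix depends only on the deliveries after $t$. Also, $H_K=e_Ke_K^\top$ and $H_0=d^{-2}$.

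Let $\tau_t$ indicate delivery of $c_t$. Then $H_{t-1}=G_{\tau_t}+e_{t-1}e_{t-1}^\top$, where $G_0$ is the Schur complement of the last diagonal entry of $H_t$, and

$$G_1=B^\top H_tB,\qquad B=\begin{bmatrix}I\\-\sqrt{1-\varphi^2}\,\bar v_t^\top/\varphi\end{bmatrix}.$$

Write $H_t=\tilde G+yy^\top$, where $\tilde G$ is $G_0$ padded with a zero row and column. Then $B^\top\tilde GB=G_0$ and $G_1=G_0+B^\top yy^\top B$.

*2) A trace inequality.* Since $B^\top B\preceq\varphi^{-2}I$, we have $B^\top(\tilde G+\varphi^2sI)B\preceq G_0+sI$ for all $s>0$. Equivalently,

$$B(G_0+sI)^{-1}B^\top\preceq(\tilde G+\varphi^2sI)^{-1}.\tag{12}$$

For $0<\theta<1$, scaling shows that $a^\theta=C_\theta\int_0^\infty\ln(1+a/s)s^{\theta-1}ds$ for all $a\ge0$, with $C_\theta>0$. Thus, for $G\succeq0$,

$$\operatorname{tr}(G+ww^\top)^\theta-\operatorname{tr}G^\theta=C_\theta\int_0^\infty\ln\big(1+w^\top(G+sI)^{-1}w\big)s^{\theta-1}ds.\tag{13}$$

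Use (13) with $G=G_0$ and $w=B^\top y$. Applying (12) and substituting $s'=\varphi^2s$ gives

$$\operatorname{tr}G_1^\theta-\operatorname{tr}G_0^\theta\le\varphi^{-2\theta}\big(\operatorname{tr}H_t^\theta-\operatorname{tr}G_0^\theta\big).$$

Also, (13) is at most 1 for a unit vector $w$. Both inequalities extend to $\theta=1$ by continuity.

Take $\theta=1/\nu$, so that $\bar q\varphi^{-2\theta}\le1$. Since $\tau_t$ is independent of $H_t$,

$$\mathbb E\operatorname{tr}H_{t-1}^\theta\le\mathbb E\operatorname{tr}H_t^\theta+1.$$

Therefore $\mathbb Ed^{-2\theta}\le K+1$, and Jensen's inequality gives $\mathbb Ed^2\ge(K+1)^{-\nu}$.

*3) Upper bound.* If $\nu=1$, use the transfer of Appendix D. Otherwise, for large $K$, divide time into blocks of length

$$J=\left\lfloor\frac{\ln(K/\ln^3K)}{\ln(1/\bar q)}\right\rfloor.$$

In each round, compress the difference between $x_1$ and the sum of the earlier codewords of the current block. Agent 2 estimates $x_1$ by the sum of the first fully delivered block, or by zero if there is none, and adds $x_2$. Since $\varphi^2=\bar q^{\,\nu}$, the mean-square error is at most

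$$x_1^2\left(\varphi^{2J}+e^{-\lfloor K/J\rfloor\bar q^J}\right)=O\big(x_1^2(\ln^3K/K)^\nu\big).\qquad∎$$
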